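\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Setup Delay in the Batch Arrival Multiserver Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data centers save power by switching idle servers off, and jobs pay for this in setup delays. Gandhi, Harchol-Balter and Adan showed that in the M/M/$c$ queue with exponential staggered setup (one server in setup at a time) the price is exactly one setup time per job. We ask how many setup times a job pays when jobs arrive in batches. For the stable first-come-first-served M$^X$/M/$c$ queue with exponential staggered setup and a batch size $B$ of finite variance, we prove that setups raise the mean waiting time by at least one and at most $\E[B(B+1)]/(2\E[B])$ mean setup times. The lower bound is attained with one server. For a fixed batch size distribution, the upper bound is approached as the offered load grows, uniformly in the number of servers and in the setup rate. We also decompose the number of jobs in the system approximately, with an explicit error bound.

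We then let the setup rate depend on the number of busy servers. For every stable GI/M/$c$ queue and every setup rate of the empty system, exactly one choice of the other rates gives an exact decomposition: jointly with the number of busy servers at the start of service, the waiting time is that of the queue without setup plus an independent setup time of the empty system. For compound Poisson input and $c\ge2$, this joint identity holds if and only if the batches are geometric and the setup rates follow an explicit affine rule.
\end{abstract}

\section{Introduction}
An idle server in a data center draws a large part of its peak power~\cite{Barroso07}, so operators have good reason to switch it off. Such a server must go through a setup before it works again, and jobs wait in the meantime. To judge the policy one needs to know how much longer they wait than they would if all servers stayed on. Since large tasks are commonly split into many jobs, one needs to know this for batch arrivals.

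For one server, the answer is given by stochastic decomposition~\cite{Doshi85,Fuhrmann85}. For several servers, Artalejo et al.~\cite{Artalejo05} solve the M/M/$c$ queue with exponential staggered setup. Gandhi et al.~\cite{Gandhi10a,Gandhi10} show that its response time is that of the ordinary M/M/$c$ queue plus an independent setup time, and Gandhi and Harchol-Balter~\cite{Gandhi13} report that this remains nearly exact for general service times. Phung-Duc~\cite{PD14,PD14b} introduces batch arrivals and, in~\cite{PD14}, setup rates that depend on the number of busy servers. He obtains recursions for generating functions and moments, which involve the roots of $c-1$ equations, and a decomposition conditional on all servers being busy. GI/M/$c$ queues with vacations are analyzed by Chao and Zhao~\cite{Chao98} and by Tian and Zhang~\cite{Tian03}, whose decomposition is again conditional. Recent work mostly lets servers set up in parallel. Hong and Scully~\cite{Hong24} allow renewal input and bound the mean number of jobs under Gittins scheduling, up to an additive term that grows with $c$. Williams et al.~\cite{Williams25} determine the mean waiting time up to a constant factor for Poisson input, large load and long deterministic setups. Le-Anh and Phung-Duc~\cite{LeAnh26} give an exact algorithm for batch services.

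To our knowledge, none of this work asks what replaces the rule of one setup time per job in the model of~\cite{PD14}. We give two answers. First, let the setup be staggered with rate $\alpha$, and let the batch size $B$ have finite variance. The stationary waiting times $W$ and $W^0$ with and without setup then satisfy
\[
\frac1\alpha\le \E W-\E W^0\le\frac\kappa\alpha,\qquad \kappa=\frac{\E[B(B+1)]}{2\E B}.
\]
For every such batch size distribution both constants are best possible, and large systems are close to the upper one (Theorem~\ref{mean:thm}). Theorem~\ref{approx:thm} gives a distributional version. Second, an exact unconditional decomposition can be restored for any renewal input by tuning the state-dependent setup rates (Theorem~\ref{renewal:thm}). We require this decomposition to hold jointly with the number of busy servers at the start of service, and we find all instances of the model of~\cite{PD14} with $c\ge2$ that have it (Theorem~\ref{rigid:thm}). The theorem of Gandhi et al.\ is the case $B\equiv1$.

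The first answer compares two Markov chains through the Poisson equation of one of them. This is a standard device, used in the Markov reward approach~\cite{vanDijk98} and in Stein's method~\cite{Braverman16}. The steps particular to this model are the identities of Lemma~\ref{identities:lem} and the control of the remainder in Theorem~\ref{comparison:thm}.

Section~\ref{model:sec} describes the model and Section~\ref{analysis:sec} carries out the comparison. Sections~\ref{mean:sec} and~\ref{approx:sec} apply it to means and to distributions. Section~\ref{exact:sec} treats state-dependent setup and can be read directly after Section~\ref{model:sec}. Section~\ref{performance:sec} discusses power and delay, and Section~\ref{conclusion:sec} concludes.

\section{Model}\label{model:sec}
There are $c$ servers and one first-come-first-served queue. Batches arrive according to a Poisson process with rate $\lambda$. Their sizes are independent copies of $B\ge1$, which has generating function $\beta(z)$ and finite mean. Service times are exponential with rate $\mu$. A server that completes a job takes the next one if a job is waiting, and is switched off otherwise. While $i<c$ servers are busy and a job is waiting, one more server becomes busy at rate $\alpha_i>0$. A setup is cancelled when the queue empties. We put $\alpha_c=0$. Staggered setup is the case $\alpha_0=\dots=\alpha_{c-1}=\alpha$.

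Let $\Lambda=\lambda\E B$ be the arrival rate of jobs and $a=\Lambda/\mu$ the offered load. We assume the stability condition $a<c$ throughout. In the steady state, $C$ is the number of busy servers, $Q$ the number of waiting jobs, $N=C+Q$, and $W$ the waiting time of an arbitrary job. A superscript $0$ refers to the queue with the same input and no setup. Thus $\E C=\E C^0=a$.

Let $Y$ be distributed as the number of jobs that precede an arbitrary job in its own batch. By Burke~\cite{Burke75},
\[
r_l:=\Prob(Y=l)=\frac{\Prob(B>l)}{\E B},\qquad l\ge0.
\]
The sequence $r_l$ is nonincreasing and $\E[Y+1]=\kappa$. We take $Y$ independent of all other variables.

\section{Analysis of the model}\label{analysis:sec}
In Sections~\ref{analysis:sec}--\ref{approx:sec} the setup is staggered and $\E B^2<\infty$. Then $\E N^0$ and $\E N$ are finite; for the latter see the moment recursions in~\cite[Section~3.2]{PD14}. In this section, and in the proofs of the next two, we choose the time unit so that $\mu=1$.

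For a function $g$ of at most linear growth, telescoping gives
\begin{equation}\label{telescope:eq}
\lambda\E[g(n+B)-g(n)]=a\E[g(n+Y+1)-g(n+Y)].
\end{equation}
Balancing the flows between $\{N\le n\}$ and $\{N>n\}$ gives $a\Prob(N+Y=n)=\E[C;N=n+1]$. Hence
\begin{equation}\label{crossing:eq}
a\E g(N+Y)=\E[C\,g(N-1)],
\end{equation}
and the same holds for $(C^0,N^0)$.

\subsection{A stopped chain}
Let $\cD=\{(i,q):0\le i<c,\ q\ge0\}$. Consider the auxiliary chain $(C_t,Q_t)$ with generator
\begin{align*}
\cA F(i,q)={}&\lambda\E[F(i,q+B)-F(i,q)]+i[F(i,q-1)-F(i,q)]\\
&+\alpha[F(i+1,q-1)-F(i,q)],\qquad (i,q)\in\cD,
\end{align*}
stopped at the first time $\sigma$ at which $Q_t=-1$ or $C_t=c$. We write $N_t=C_t+Q_t$. At most $c$ setups occur before stopping, so $\E\sigma\le c/\alpha$. For a bounded function $\phi$ on $\cD$, define
\[
G\phi(i,q)=\E_{i,q}\int_0^\sigma\phi(C_t,Q_t)\,dt,\qquad \phi^{[m]}(i,q)=\phi(i,q+m)\quad(m\ge0).
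\]
All these functions are taken to be zero outside $\cD$. By Dynkin's formula, $G\phi$ is the only bounded function $F$ that vanishes outside $\cD$ and satisfies $\cA F=-\phi$ on $\cD$.

\begin{lem}\label{identities:lem}
For every bounded $\phi$ on $\cD$ and every $l\ge0$,
\begin{align}
\E\,G\phi(C,l)&=\frac1\alpha\E\,\phi(C,Q+l)+\E\,G\phi(C+1,l-1),\label{ladder:eq}\\
\E\sum_{q=0}^{Q-1}\phi(C,q)&=a\,\E\,G\phi(C,Y).\label{tail:eq}
\end{align}
\end{lem}

\begin{proof}
Let $F$ be a function on $\{0,\dots,c\}\times\{-1,0,\dots\}$ of at most linear growth, with $F(c,\cdot)=0$. The generator of the queue, applied to $F$ at $(i,q)$, equals
\[
\one_{\{i<c\}}\cA F(i,q)+\one_{\{q=0\}}\bigl(i[F(i-1,0)-F(i,-1)]+\alpha_i[F(i,0)-F(i+1,-1)]\bigr).
\]
Its stationary mean is zero, since the transition rates are bounded and $\E Q<\infty$. In the mean of the second term, the coefficient of $F(i,0)-F(i+1,-1)$ for $i<c$ is
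\[
(i+1)\Prob(C=i+1,Q=0)+\alpha\Prob(C=i,Q=0).
\]
This equals $\alpha\Prob(C=i)$, by the balance of flows between $\{C\le i\}$ and $\{C>i\}$. Therefore
\begin{equation}\label{balance:eq}
\E[\cA F(C,Q);C<c]=\alpha\E[F(C+1,-1)-F(C,0);C<c].
\end{equation}

Taking $F=G\phi$ gives
\begin{equation}\label{green:eq}
\E\,\phi(C,Q)=\alpha\E\,G\phi(C,0).
\end{equation}
Taking $F(i,q)=\E_{i,q}\chi(C_\sigma)$, for a function $\chi$ with $\chi(c)=0$, gives
\begin{equation}\label{shift:eq}
\E[\E_{C,0}\chi(C_\sigma);C<c]=\E[\chi(C+1);C<c].
\end{equation}
Until the chain started from $(i,0)$ stops, the chain started from $(i,l)$ is its translate. The strong Markov property thus yields
\[
G\phi(i,l)=G\phi^{[l]}(i,0)+\E_{i,0}\,G\phi(C_\sigma,l-1).
\]
Averaging over $i$ and using (\ref{green:eq}) and (\ref{shift:eq}), we obtain (\ref{ladder:eq}).

Finally, let $F(i,q)=\sum_{m=0}^qG\phi(i,m)$. Summing $\cA G\phi(i,m)=-\phi(i,m)$ over $m$ and using (\ref{telescope:eq}), we find
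\[
\cA F(i,q)=a\E\,G\phi(i,Y)-\sum_{m=0}^q\phi(i,m).
\]
For this $F$, the right side of (\ref{balance:eq}) is $-\E\,\phi(C,Q)$ by (\ref{green:eq}). This proves (\ref{tail:eq}).
\end{proof}

\subsection{Number of busy servers}
\begin{lem}\label{variance:lem}
The variance $V=\Var(C)$ satisfies
\[
V=\alpha\E[Q;C<c],\qquad V\le\kappa a,\qquad V\le(c-a)\sqrt{2\kappa a}.
\]
\end{lem}

\begin{proof}
For $i<c$, equation (\ref{balance:eq}) with $F(j,q)=(q+1)\one_{\{j\le i\}}$ gives
\[
\alpha\E[Q;C=i]=\E[a-C;C\le i]=\E[C-a;C>i].
\]
Summing by parts, we get for any function $k$
\begin{equation}\label{kernel:eq}
\E[(C-a)k(C)]=\alpha\E[Q\,(k(C+1)-k(C));C<c].
\end{equation}
The choice $k(i)=i$ proves the first claim.

Let $\chi(i)$ be nonincreasing with $\chi(c)=0$, and view it as a function on $\cD$. Couple the auxiliary chains from $(i+1,q)$ and $(i,q)$ so that the first makes all the jumps of the second, and has extra service completions at rate one. The first chain has one more busy server and stops no later. Hence $G\chi(i+1,q)\le G\chi(i,q)$. By (\ref{ladder:eq}) and induction, $\E\,G\chi(C,l)\le(l+1)\E\chi(C)/\alpha$. Now (\ref{tail:eq}) gives
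\begin{equation}\label{monotone:eq}
\alpha\E[Q\chi(C)]\le\kappa a\,\E\chi(C).
\end{equation}
With $\chi(i)=\one_{\{i<c\}}$ this is the second claim.

Put $I=c-C$, so that $\E I=c-a$. From (\ref{kernel:eq}) with $k(i)=-(c-i)^2$ and (\ref{monotone:eq}) with $\chi(i)=c-i$,
\[
\E I^3-\E I\,\E I^2\le2\alpha\E[QI]\le2\kappa a\,\E I.
\]
By the Cauchy--Schwarz inequality, $\E I\,\E I^3\ge(\E I^2)^2$. Multiplying the last display by $\E I$, we conclude that $V^2\le V\,\E I^2\le2\kappa a(c-a)^2$.
\end{proof}

\subsection{Comparison with the queue without setup}
Call a function $f$ on $\{0,1,\dots\}$ \emph{admissible} if $\delta(n)=f(n+1)-f(n)$ is nondecreasing and lies in $[0,1]$. Fix such an $f$, and put
\[
\varepsilon=\sup_n[\delta(n+1)-\delta(n)],\qquad s_n=\min(n,c).
\]
Start the queue without setup with $n$ jobs, and kill it at rate one while it holds fewer than $c$ jobs. Let $d(n)$ be the expected integral of $\delta(N^0_t)$ up to the killing time. From any $n\ge c$, this queue reaches $n-1$ in mean time $1/(c-a)$, so $d$ is finite. We write $e(n)=d(n)-d(n-1)$, with the convention $d(-1)=d(0)$. Conditioning on the first event and using (\ref{telescope:eq}),
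\begin{equation}\label{poisson:eq}
\delta(n)+a\E\,e(n+Y+1)=s_ne(n)+\one_{\{n<c\}}d(n)=s_{n+1}d(n)-s_nd(n-1).
\end{equation}
For $0\le i\le c$, $q\ge0$ and $n=i+q$, define
\begin{equation}\label{h:eq}
h(i,q)=(s_n-i)e(n)+\one_{\{n<c\}}d(n)=\delta(n)+a\E\,e(n+Y+1)-ie(n).
\end{equation}

\begin{lem}\label{poisson:lem}
We have $0\le e\le L:=1/(c-a)+\varepsilon/2$. The function $h$ is bounded and nonnegative, and $h(c,\cdot)=0$. Moreover,
\begin{align}
\E\,h(C,Q+l)&=\E\,\delta(N+l),\qquad l\ge0,\label{hmean:eq}\\
\E f(N)-\E f(N^0)&=a\,\E\,Gh(C,Y).\label{difference:eq}
\end{align}
\end{lem}

\begin{proof}
For $n\ge c$, $e(n)$ is the expected integral of $\delta$ during the passage from $n$ to $n-1$. It therefore lies in $[0,1/(c-a)]$. For $1\le n<c$, subtracting (\ref{poisson:eq}) at $n-1$ from (\ref{poisson:eq}) at $n$ gives
\[
2e(n)=\delta(n)-\delta(n-1)+\lambda\E[e(n+B)-e(n)]+(n-1)[e(n-1)-e(n)].
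\]
If $\sup_{n\ge1}e(n)>1/(c-a)$, the supremum is attained at some $1\le n<c$, and there $2e(n)\le\varepsilon$. A negative infimum would also be attained in this range, at a point where the right side is nonnegative, which is impossible. This proves the claims about $e$ and $h$.

Equation (\ref{hmean:eq}) follows from the second form of $h$ and (\ref{crossing:eq}) with $g(n)=e(n+l+1)$. By (\ref{poisson:eq}), the quantity $f(n)+a\E\,d(n+Y)-s_nd(n-1)$ does not depend on $n$. We average it in both queues and apply (\ref{crossing:eq}) with $g=d$. Since $C^0=s_{N^0}$, this yields
\[
\E f(N)-\E f(N^0)=\E[(s_N-C)\,d(N-1)].
\]
As $h(i,q)=(s_{n+1}-i)d(n)-(s_n-i)d(n-1)$, the right side equals $\E\sum_{q=0}^{Q-1}h(C,q)$. Now apply (\ref{tail:eq}).
\end{proof}

\begin{thm}\label{comparison:thm}
Under staggered setup with $\E B^2<\infty$, every admissible $f$ satisfies
\[
\E f(N)-\E f(N^0)=\frac\Lambda\alpha\Bigl(\E[(Y+1)\delta(N+Y)]-R\Bigr),
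\]
where $0\le R\le\E[Y\delta(N+Y)]$. Furthermore, for every integer $M\ge0$,
\begin{equation}\label{remainder:eq}
R\le\E[Y;Y>M]+M\bigl(5\sqrt{\kappa/a}+\kappa\varepsilon\bigr).
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: a monotone function.} For $m\ge0$ let $u_m=Gh^{[m]}\ge0$, and put
\[
w_m(i,q)=u_m(i,q)+d(i+q+m),\qquad 1\le i\le c,\quad q\ge-1.
\]
Dynkin's formula for $d(N_t+m)$ and the second form of $h$ in (\ref{h:eq}) give
\begin{equation}\label{w:eq}
w_m(i,q)=\E_{i,q}\Bigl[\int_0^\sigma\delta(N_t+m)\,dt+d(N_\sigma+m)\Bigr].
\end{equation}
For $q\ge0$, drive the chains from $(i,q)$ and $(i,q-1)$ by the same jumps until the second one stops. Then
\[
w_m(i,q)=\E_{i,q-1}\Bigl[\int_0^\sigma\delta(N_t+m+1)\,dt+w_m(C_\sigma,Q_\sigma+1)\Bigr].
\]
Here $w_m(C_\sigma,Q_\sigma+1)\ge d(N_\sigma+m+1)$, and both $\delta$ and $d$ are nondecreasing. Comparison with (\ref{w:eq}) shows that $w_m(i,q)\ge w_m(i,q-1)$. Thus the bounded function
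\[
\phi_m(i,q)=w_m(i+1,q)-w_m(i+1,q-1),\qquad(i,q)\in\cD,
\]
is nonnegative.

\emph{Step 2: the remainder.} Let $v(i,q)=u_m(i+1,q)$. The setup rate does not depend on $i$, so on $\cD$
\[
\cA v(i,q)=-h(i+1,q+m)+u_m(i+1,q)-u_m(i+1,q-1).
\]
(For $i=c-1$ both sides vanish.) By (\ref{h:eq}),
\[
h(i,q+m+1)-h(i+1,q+m)=e(i+q+m+1).
\]
It follows that $\cA(u_{m+1}-v)=-\phi_m$ on $\cD$. The function $u_{m+1}-v$ is bounded and vanishes where the chain stops, so
\[
u_m(i+1,q)=u_{m+1}(i,q)-G\phi_m(i,q).
\]
Together with (\ref{ladder:eq}) and (\ref{hmean:eq}), this gives for $0\le m\le l$
\begin{align}
\alpha\E\,u_m(C,l-m)&=\E\,\delta(N+l)+\alpha\E\,u_m(C+1,l-m-1)\label{step:eq}\\
&=\E\,\delta(N+l)+\alpha\E\,(u_{m+1}-G\phi_m)(C,l-m-1).\nonumber
\end{align}
Adding these equations over $m$, we obtain
\[
\alpha\E\,Gh(C,l)=(l+1)\E\,\delta(N+l)-R_l,\qquad R_l=\alpha\sum_{m=0}^{l-1}\E\,G\phi_m(C,l-m-1).
\]
Step~1 shows that $R_l\ge0$. Equation (\ref{step:eq}) with $m=0$ shows that $R_l\le l\,\E\,\delta(N+l)\le l$. By (\ref{difference:eq}), the first assertion holds with $R=\sum_lr_lR_l$.

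\emph{Step 3: size of the remainder.} The terms with $l>M$ contribute at most $\E[Y;Y>M]$. For the others we use $r_{q+m+1}\le r_q$ and then (\ref{tail:eq}), in which the sum telescopes:
\begin{equation}\label{sumR:eq}
\sum_{l\le M}r_lR_l\le\alpha\sum_{m=0}^{M-1}\E\,G\phi_m(C,Y)=\frac1a\sum_{m=0}^{M-1}\Gamma_m,
\end{equation}
where $\Gamma_m=\alpha\E[w_m(C+1,Q-1)-d(C+m);C<c]$.

On $\{C<c\}$, start the auxiliary chain from $(C+1,Q-1)$. Let $K$ be the number of setups it completes, and let $H=N_\sigma-C$. Then $H\ge0$, because $C_\sigma\ge C+1$ and $Q_\sigma\ge-1$. On $\{C=c\}$ put $\sigma=K=H=0$. Setups occur at rate $\alpha$ up to time $\sigma$, so $\alpha\E\sigma=\E K$. By (\ref{w:eq}), $\delta\le1$ and $e\le L$,
\[
\Gamma_m\le\E K+L\,\alpha\E H.
\]
The process $N_t$ has drift $a-C_t$, and just before the $j$th setup there are $C+j$ busy servers. Using Lemma~\ref{variance:lem}, we get
\begin{align*}
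0\le\alpha\E H&=\alpha\E[Q;C<c]+\alpha\E\int_0^\sigma(a-C_t)\,dt\\
&=V+\E\sum_{j=1}^K(a-C-j)\le V+\E\bigl[K(a-C)-K^2/2\bigr].
\end{align*}
Since $K(a-C)-K^2/2\le(a-C)^2/2$, we have $\alpha\E H\le3V/2$. Since the right side is nonnegative, $y=(\E K^2)^{1/2}$ satisfies $y^2/2\le V+y\sqrt V$. Hence $\E K\le y\le(1+\sqrt3)\sqrt V$. The two bounds on $V$ in Lemma~\ref{variance:lem} now give
\[
\Gamma_m\le(1+\sqrt3)\sqrt{\kappa a}+\frac32\Bigl(\sqrt{2\kappa a}+\frac{\varepsilon\kappa a}2\Bigr)\le5\sqrt{\kappa a}+\varepsilon\kappa a.
\]
Substitution into (\ref{sumR:eq}) proves (\ref{remainder:eq}).
\end{proof}

\section{Mean waiting time}\label{mean:sec}
\begin{thm}\label{mean:thm}
Assume staggered setup and $\E B^2<\infty$. For all $c>a$ and $\alpha>0$,
\begin{equation}\label{main:eq}
1\le\alpha(\E W-\E W^0)\le\kappa,
\end{equation}
with equality on the left if $c=1$. For every integer $M\ge0$ we also have
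\begin{equation}\label{lower:eq}
\alpha(\E W-\E W^0)\ge\kappa-\E[Y;Y>M]-5M\sqrt{\kappa/a}.
\end{equation}
In particular, for a fixed batch size distribution,
\[
\lim_{a\to\infty}\ \sup_{c>a,\ \alpha>0}\bigl|\alpha(\E W-\E W^0)-\kappa\bigr|=0.
\]
\end{thm}

\begin{proof}
Take $f(n)=n$ in Theorem~\ref{comparison:thm}, so that $\delta=1$ and $\varepsilon=0$. By Little's law, $\E N-\E N^0=\Lambda(\E W-\E W^0)$. Hence $\alpha(\E W-\E W^0)=\kappa-R$ with $0\le R\le\kappa-1$. This is (\ref{main:eq}), and (\ref{remainder:eq}) gives (\ref{lower:eq}). If $c=1$, the last term of (\ref{step:eq}) vanishes, so $R_l=l$ and $R=\kappa-1$. The limit follows on choosing $M=\lfloor a^{1/4}\rfloor$.
\end{proof}

\begin{remark}
The uniformity covers any number of spare servers, including $c-a\to0$, where both mean waiting times diverge. It also covers setups that are arbitrarily long or short compared with a service.
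\end{remark}

\section{Approximate decomposition}\label{approx:sec}
Let $A$ be the number of jobs that arrive during an exponential time with rate $\alpha$. Let $Z$ be geometric on $\{0,1,\dots\}$ with mean $\kappa\Lambda/\alpha$. Both are taken independent of $N^0$.

\begin{thm}\label{approx:thm}
Assume staggered setup and $\E B^2<\infty$. For every real $x$ and every integer $M\ge0$,
\begin{equation}\label{icx:eq}
\E(N-x)^+\ge\E(N^0+A-x)^+
\end{equation}
and
\begin{equation}\label{stoploss:eq}
\bigl|\E(N-x)^+-\E(N^0+Z-x)^+\bigr|\le\frac\Lambda\alpha\,\eta_M,
\end{equation}
where $\eta_M=\E[Y+1;Y>M]+M\bigl(5\sqrt{\kappa/a}+\alpha/\Lambda\bigr)$.
\end{thm}

\begin{proof}
Let $\varphi(n)=(n-x)^+$. The function $f(n)=\E\varphi(n+A)$ is admissible. Conditioning on whether a batch arrives before the exponential time ends, and using (\ref{telescope:eq}), we have $\varphi(n)=f(n)-(a/\alpha)\E\,\delta(n+Y)$. Theorem~\ref{comparison:thm} gives $\E f(N)-\E f(N^0)\ge(a/\alpha)\E\,\delta(N+Y)$, which is (\ref{icx:eq}).

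Next let $f(n)=\E\varphi(n+Z)$ and $\nu=\kappa a/\alpha$. This $f$ is admissible, and $\varphi=f-\nu\delta$ by the memoryless property. The second differences of $\varphi$ are nonnegative and sum to at most one. So $\varepsilon\le\max_k\Prob(Z=k)=1/(1+\nu)$, and $\kappa\varepsilon\le\alpha/a$. By Theorem~\ref{comparison:thm},
\[
\E\varphi(N)-\E\varphi(N^0+Z)=\frac a\alpha(S-R),\qquad S=\E\bigl[(Y+1)(\delta(N+Y)-\delta(N))\bigr].
\]
Here $0\le S\le\E[Y+1;Y>M]+\kappa\varepsilon M\le\eta_M$, and $0\le R\le\eta_M$ by (\ref{remainder:eq}).
\end{proof}

\begin{remark}
For a fixed batch size distribution and a suitable $M$, the bound (\ref{stoploss:eq}) is $o(\E Z)$ as $a\to\infty$ and $\alpha/\Lambda\to0$, uniformly in $c>a$. For $B\equiv1$ it vanishes at $M=0$, and we recover the decomposition of~\cite{Gandhi10}.
\end{remark}

\begin{cor}\label{limit:cor}
Assume staggered setup. Fix $\mu$, $\alpha$ and a batch size distribution with $\E B^2<\infty$. If $a\to\infty$ and $c-a\to\infty$, then $W$ converges in distribution to an exponential variable $\xi$ with mean $\kappa/\alpha$.
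\end{cor}

\begin{proof}
Equation (\ref{crossing:eq}) with $g(n)=n$ gives $\Var(C^0)+(c-a)\E Q^0=\kappa a$. So $(N^0-a)/a\to0$ in $L^1$. Also $Z/a\to\xi$ in distribution, with equal means. By (\ref{stoploss:eq}),
\[
\E\Bigl(\frac{N-a}a-x\Bigr)^+\to\E(\xi-x)^+\qquad\text{for all real }x.
\]
These functions of $x$ are convex and the limit is differentiable, so their right derivatives converge. That is, $(N-a)/a\to\xi$ in distribution. Since $V\le\kappa a$, we have $C/a\to1$ in $L^2$ and $Q/a\to\xi$ in distribution.

The batch of an arbitrary job finds the state $(C,Q)$, and the job waits until the $(Q+Y+1)$th start of service. Until then, services start as they would with an unlimited supply of jobs. The intensity of that counting process at time $t$ lies between $C$ and $C+\alpha+P_t$, where $P_t$ is a Poisson process of rate $\alpha$. Its value at $t$, divided by $a$, therefore tends to $t$ in probability. Hence $\Prob(W>t)\to\Prob(\xi>t)$.
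\end{proof}

\section{Exact decomposition with state-dependent setup}\label{exact:sec}
We return to general rates $\alpha_i$ and $\mu$, and drop the second moment assumption. Let $J$ be the number of busy servers just after an arbitrary job starts service. Put $\theta=\alpha_0$, and let $X$ be exponential with rate $\theta$ and independent of everything else. We say that the queue \emph{decomposes exactly} if
\begin{equation}\label{exact:eq}
(J,W)\overset{d}{=}(J^0,W^0+X).
\end{equation}
In particular, $W$ is then distributed as $W^0$ plus an independent setup time of the empty system.

\subsection{Model with renewal input}
In this subsection jobs arrive one by one. The interarrival times are independent copies of $T\ge0$, with $1/(c\mu)<\E T<\infty$. An atom of $T$ at zero is allowed.

The pairs $(J,W)$ of successive jobs form a Markov chain, because later arrivals do not affect the time at which a job starts service. To describe one step, let $D_t$ be a pure death process with $D_0=J$ and death rate $j\mu$ in state $j$. When the next job reaches the head of the queue, it has waited $(W-T)^+$ and finds $I=D_{(T-W)^+}$ servers busy. It then waits for the next completion of a setup or of a service. With $\chi_i(s)=\E[e^{-s(W-T)^+};I=i]$, the next pair $(J',W')$ satisfies
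\begin{equation}\label{transition:eq}
\E[e^{-sW'};J'=j]=\frac{\alpha_{j-1}\chi_{j-1}(s)}{\alpha_{j-1}+(j-1)\mu+s}+\frac{j\mu\,\chi_j(s)}{\alpha_j+j\mu+s},\qquad1\le j\le c.
\end{equation}
Setups and services can be arbitrarily short and $\Prob(T>0)>0$. So from every state there is a positive probability that a later job finds the system empty, and then the chain regenerates. Hence there is at most one invariant distribution, and when it exists it is the steady-state law of $(J,W)$.

Let $(J^0,W^0)$ be the stationary pair of the ordinary GI/M/$c$ queue~\cite{Kendall53}, independent of $T$. Start $D_t$ from $J^0$, and put $U=T-W^0$ and $I^0=D_{U^+}$. Note that $U<0$ implies $J^0=c$. For $0\le i\le c$ define
\begin{gather*}
p_i=\Prob(U\ge0,\ D_U=i),\qquad b_i=\Prob(U\ge X,\ D_{U-X}=i),\\
v_i=\Prob(0\le U<X,\ J^0=i),
\end{gather*}
and let $b_{c+1}=0$. These numbers depend only on $\theta$ and on the queue without setup. For instance, $p_i$ is the probability that an arrival finds $i$ jobs in that queue.

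\begin{thm}\label{renewal:thm}
For any renewal input with $1/(c\mu)<\E T<\infty$ and any $\theta>0$, the rates
\begin{equation}\label{rates:eq}
\alpha_i^*=\frac{\theta p_i-(i+1)\mu b_{i+1}}{b_i},\qquad i=0,1,\dots,c-1,
\end{equation}
are positive and finite, and $\alpha_0^*=\theta$. The queue with $\alpha_0=\theta$ decomposes exactly if and only if $\alpha_i=\alpha_i^*$ for all $i<c$.
\end{thm}

\begin{proof}
Put $\chi_c^0(s)=p_c+\E[e^{sU};U<0]$. Stationarity of the queue without setup reads
\begin{equation}\label{nosetup:eq}
\E[e^{-sW^0};J^0=j]=p_{j-1}+\one_{\{j=c\}}\frac{c\mu\,\chi_c^0(s)}{c\mu+s}.
\end{equation}
In particular $J^0$ is distributed as $\min(I^0+1,c)$. Counting the jumps of $D_t$ from $i$ to $i-1$, we get for $1\le i\le c$
\begin{equation}\label{deaths:eq}
i\mu\,\E\int_0^{U^+}\one_{\{D_t=i\}}\,dt=\Prob(J^0\ge i)-\Prob(I^0\ge i)=p_{i-1}.
\end{equation}
On the other hand,
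\begin{equation}\label{b:eq}
b_i=\E\int_0^{U^+}\theta e^{-\theta(U-t)}\one_{\{D_t=i\}}\,dt.
\end{equation}
Since $\Prob(J^0=c,U>0)\ge p_{c-1}\Prob(T>0)>0$, all of $b_0,\dots,b_c$ are positive. Comparing (\ref{deaths:eq}) with (\ref{b:eq}) gives $i\mu b_i<\theta p_{i-1}$. So the rates (\ref{rates:eq}) are positive and finite.

Conditionally on $(J^0,U)$ with $U\ge0$, we have the forward equation
\[
\frac{d}{dt}\Prob(D_t=i)=(i+1)\mu\Prob(D_t=i+1)-i\mu\Prob(D_t=i).
\]
Multiply it by $\theta e^{-\theta(U-t)}$, integrate by parts over $[0,U]$, and average. The result is
\[
\theta(p_i-v_i-b_i)=(i+1)\mu b_{i+1}-i\mu b_i,\qquad 0\le i\le c.
\]
Equivalently,
\begin{equation}\label{forward:eq}
\theta(b_i+v_i)=(\alpha_i^*+i\mu)b_i\quad(i<c),\qquad\theta(b_c+v_c)=\theta p_c+c\mu b_c.
\end{equation}
As $v_0=0$, we obtain $\alpha_0^*=\theta$.

Now start the chain with setup from $(J,W)=(J^0,W^0+X)$. If $X\le U$, the next job reaches the head of the queue on arrival, and $I=D_{U-X}$. If $0\le U<X$, then $I=J^0$, and $W-T=X-U$ is exponential with rate $\theta$. If $U<0$, then $I=c$ and $W-T=X+|U|$. By (\ref{forward:eq}),
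\begin{align*}
\chi_i(s)&=b_i+\frac{\theta v_i}{\theta+s}=\frac{(\alpha_i^*+i\mu+s)b_i}{\theta+s},\qquad i<c,\\
\chi_c(s)&=b_c+\frac{\theta(v_c+\E[e^{sU};U<0])}{\theta+s}=\frac{(c\mu+s)b_c+\theta\chi_c^0(s)}{\theta+s}.
\end{align*}
If $\alpha_i=\alpha_i^*$ for all $i<c$, the right side of (\ref{transition:eq}) becomes
\[
\frac{\alpha_{j-1}^*b_{j-1}+j\mu b_j}{\theta+s}+\one_{\{j=c\}}\frac\theta{\theta+s}\,\frac{c\mu\,\chi_c^0(s)}{c\mu+s}.
\]
By (\ref{rates:eq}) and (\ref{nosetup:eq}), this equals $\frac\theta{\theta+s}\E[e^{-sW^0};J^0=j]$. So the law of $(J^0,W^0+X)$ is invariant, which proves (\ref{exact:eq}).

Conversely, suppose that this law is invariant for some rates $\alpha_i$. Multiply (\ref{transition:eq}) by $s$ and let $s\to\infty$. Since $\chi_i(s)\to b_i$, we obtain $\theta p_{j-1}=\alpha_{j-1}b_{j-1}+j\mu b_j$ for $1\le j\le c$. This is (\ref{rates:eq}).
\end{proof}

\begin{remark}
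For $c=1$ there is no rate to choose, and the theorem reduces to the known single-server decomposition~\cite{Doshi85}.
\end{remark}

\subsection{Batch arrival model}
\begin{thm}\label{rigid:thm}
Consider the model of Section~\ref{model:sec} with $c\ge2$. It decomposes exactly if and only if, for some $\gamma\in[0,1)$,
\begin{equation}\label{affine:eq}
\beta(z)=\frac{(1-\gamma)z}{1-\gamma z}\qquad\text{and}\qquad\alpha_i=\alpha_0\Bigl(1+\frac{\gamma\mu}\lambda\,i\Bigr),\quad 0\le i<c.
\end{equation}
In particular, under staggered setup it decomposes exactly only if $B\equiv1$.
\end{thm}

\begin{proof}
Suppose first that $\beta$ is geometric as in (\ref{affine:eq}). The jobs then form a renewal input in which $T$ is zero with probability $\gamma$, and exponential with rate $\lambda$ otherwise. Given $J^0$ and $U>0$, the variable $U$ is exponential with rate $\lambda$. Let $1\le i<c$. Using (\ref{deaths:eq}), (\ref{b:eq}) and the fact that $J^0=i$ implies $W^0=0$, we find
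\[
b_i=\frac{\theta\lambda}{\theta+\lambda}\,\frac{p_{i-1}}{i\mu},\qquad v_i=p_{i-1}\Prob(T<X)=p_{i-1}\frac{\lambda+\gamma\theta}{\lambda+\theta}.
\]
By (\ref{forward:eq}), $\alpha_i^*=\theta-i\mu+\theta v_i/b_i=\theta(1+i\gamma\mu/\lambda)$. In view of Theorem~\ref{renewal:thm}, it remains to show that (\ref{exact:eq}) forces geometric batches.

Let $\psi(z)=\lambda(1-\beta(z))$ and $\Pi_i(z)=\E[z^Q;C=i]$. The balance equations for $i=0$ and $i=1$ give (see~\cite[Section~3.1]{PD14})
\begin{equation}\label{levels:eq}
\begin{aligned}
(\theta+\psi(z))\Pi_0(z)&=K_0,\\
\bigl[(\psi(z)+\mu+\alpha_1)z-\mu\bigr]\Pi_1(z)&=\theta\Pi_0(z)-K_0+K_1z,
\end{aligned}
\end{equation}
with $K_0=\theta\Pi_0(1)$ and $K_1=\alpha_1\Pi_1(1)$.

The number of busy servers cannot decrease while a job waits. So $J=1$ exactly when the job finds at most one busy server, and no second server is activated until it has started service. Put $x=\mu/(\mu+\alpha_1+s)$. Since $\E x^Y=\psi(x)/(\Lambda(1-x))$,
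\[
\E[e^{-sW};J=1]=\frac{\psi(x)}{\Lambda(1-x)}\Bigl[\frac\theta{\theta+s}\Pi_0(x)+x\Pi_1(x)\Bigr].
\]
At $z=x$, the coefficient of $\Pi_1$ in (\ref{levels:eq}) equals $x(\psi(x)-s)$. Therefore
\begin{equation}\label{first:eq}
(\psi(x)-s)\,\Lambda(1-x)\,\E[e^{-sW};J=1]=\psi(x)\Bigl[K_1x-\frac{K_0s}{\theta+s}\Bigr].
\end{equation}
Because $c\ge2$, $J^0=1$ implies $W^0=0$. So (\ref{exact:eq}) gives $\Lambda\E[e^{-sW};J=1]=K_2/(\theta+s)$, where $K_2=\Lambda\theta\Prob(J^0=1)>0$. Clearing denominators in (\ref{first:eq}), we get $\psi(x)P(s)=K_2s(\alpha_1+s)$, where
\[
P(s)=K_0s(\mu+\alpha_1+s)-K_1\mu(\theta+s)+K_2(\alpha_1+s).
\]
At $s=0$ we have $x<1$ and $\psi(x)>0$, so $P(0)=0$. After cancelling $s$, we see that $\psi(x)$ is a ratio of affine functions of $s$, and hence of affine functions of $x$. By analyticity, $\beta$ is linear fractional on the unit disc. A linear fractional probability generating function with $\beta(0)=0$ has the form in (\ref{affine:eq}).
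\end{proof}

\begin{remark}
For geometric batches $\kappa=1/(1-\gamma)$, and the affine function in (\ref{affine:eq}) takes the value $\kappa\alpha_0$ at $i=a$. Around the mean occupancy, setups must thus run $\kappa$ times faster to hold the mean extra delay at $1/\alpha_0$. This is the same factor as in Theorem~\ref{mean:thm}.
\end{remark}

\section{Performance measures}\label{performance:sec}
\subsection{Power and delay for fixed batches}
Consider staggered setup and $B\equiv b$, so that $\kappa=(b+1)/2$. Theorem~\ref{mean:thm} with $M=b-1$ gives
\[
\frac{b+1}{2\alpha}\Bigl(1-10\sqrt{\frac{b+1}{2a}}\Bigr)\le\E W-\E W^0\le\frac{b+1}{2\alpha}.
\]
The numerical results in~\cite{PD14} show power consumption falling with $b$ at a fixed load. With the unit costs used there for busy servers and servers in setup, the consumption is $a+\Prob(C<c,Q>0)$. Batching therefore saves less than the power of one server. In a system with $a$ much larger than $b$, it multiplies the mean setup delay by about $(b+1)/2$.

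\subsection{A two-server example}
Let the setup be staggered, with $c=2$, $\mu=1$, $\lambda=1/2$ and $B\equiv2$. Then $a=1$ and $\kappa=3/2$. Let $z\in(0,1)$ solve $(1-z)^2(2+z)=2\alpha z$, so that the coefficient of $\Pi_1$ in (\ref{levels:eq}) vanishes. Together with $\E C=1$, this gives $\Prob(C=0)=\Prob(C=2)=2/(5+z)$. From (\ref{crossing:eq}) with $g(n)=n$ and from (\ref{kernel:eq}),
\[
\E W=\frac32-\frac4{5+z}+\frac6{\alpha(5+z)},\qquad\E W^0=\frac7{10}.
\]
Hence
\[
\alpha(\E W-\E W^0)=\frac{30+2(1-z)^2(2+z)}{5(5+z)}.
\]
This increases from $1$ to $1.36$ as $\alpha$ goes from $0$ to $\infty$, within the interval $[1,1.5]$ given by (\ref{main:eq}).

\section{Concluding remarks}\label{conclusion:sec}
In the M$^X$/M/$c$ queue with exponential staggered setup and batches of finite variance, a job pays on average between one and $\kappa$ setup times, and asymptotically $\kappa$ of them as the load grows. With renewal input, a unique choice of state-dependent rates makes the cost exactly one independent setup time of the empty system, in the sense of (\ref{exact:eq}).

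The uniqueness statements in Theorems~\ref{renewal:thm} and~\ref{rigid:thm} concern the joint law of $J$ and $W$. We have not determined whether $W\overset{d}{=}W^0+X$ alone can hold in further cases. It would also be of interest to find the setup delay for batches of infinite variance, and to know whether (\ref{main:eq}) has an analogue for general service times.

\end{document}
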